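# The cost of unknown edge weights: sharp minimax limits for DAG-informed single-gene detection and classification with Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The T2-DAG test of Jin and Wang estimates the precision matrix of a gene pathway from a known directed acyclic graph (DAG) with unknown edge weights. Under their conditions, estimating the weights has no first-order effect on the test. They suggest using the same estimator against sparse alternatives and in discriminant analysis. We ask how far these two extensions can go.

**Results:** Consider Gaussian data with $p$ genes, $n$ samples, a common covariance, and a correctly specified DAG of maximum in-degree $o(n)$. We prove two lower bounds that hold for all procedures, and we match both, including constants.

First, the threshold for detecting one shifted gene, in scaled squared Mahalanobis distance, is $\max_k 2\Psi(D_{(k)}/n)\log k$. Here $D_{(k)}$ is the $k$-th largest out-degree and $\Psi(\gamma)=(1+\sqrt\gamma)^2/(1+2\sqrt\gamma)$. This holds when $\log^2p=o(n)$ and the maximum is of larger order than $\Psi(D_{(1)}/n)$. With known covariance the threshold is $2\log p$.

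Second, for equal group sizes and separation bounded away from zero, we find the minimax classification error up to $o(1)$, with no restriction on $p$. It depends on the edges only through the largest number of descendants of a gene. It departs from the known-covariance error at an explicit critical separation.

Both bounds are attained by procedures built on a one-parameter correction of the DAG-informed estimator. On a star with $p\gg n$, the uncorrected classifier can have error tending to $1/2$ while the minimax error tends to zero.

## 1 Introduction

Pathway databases record which genes regulate which, but usually not how strongly. An analysis that uses a pathway must therefore estimate one weight per edge, often from fewer samples than genes. Each weight is easy to estimate when genes have few parents. The question is whether the many small errors add up.

To state the problem, let $\mathcal G$ be a known DAG on $\{1,\dots,p\}$, labelled in topological order, and let $S_j$ be the set of parents of gene $j$. We observe $n_l$ independent vectors from $\mathcal N(\mu_l,\Sigma)$, $l=1,2$, where
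$$\Sigma^{-1}=(I-Q)R^{-1}(I-Q)^\top .\tag{1}$$
Here $R=\operatorname{diag}(r_1,\dots,r_p)$ is positive definite, and $q_{kj}=0$ unless $k\in S_j$. Write
$$n=n_1+n_2,\qquad N=n_1n_2/n,\qquad \delta=\mu_1-\mu_2,\qquad \Delta^2=\delta^\top\Sigma^{-1}\delta .$$

Jin and Wang (2021) estimate $Q$ and $R$ by least squares and insert the result into Hotelling's statistic. Their power bound, which is informative once $N\Delta^2$ is of order $\sqrt p$, contains no term for estimating $\Sigma$. It requires a bound on the number of edges and on the divergence
$$D_{\rm DAG}=\sum_j\delta_{S_j}^\top(\Sigma_{S_j,S_j})^{-1}\delta_{S_j}.$$
Their discussion proposes two further uses of the estimator, without analysis: in a maximum-type test for sparse signals, and in Fisher's discriminant rule.

Both problems are well understood when the covariance is known or can be estimated accurately. For sparse signals, Hall and Jin (2010) and Cai, Liu and Xia (2014) transform the data by the precision matrix. Chen, Li and Zhong (2014) do so with a banded Cholesky estimate. These analyses take the precision matrix to be known or consistently estimable in a matrix norm. Neither need be the case in model (1), where one gene may have more than $n$ children.

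For classification with known covariance and $n_1=n_2$, the classical limiting error is $\Phi\{-\tfrac12\Delta^2/(\Delta^2+4p/n)^{1/2}\}$, where $\Phi$ is the standard normal distribution function; see Raudys and Young (2004). Ndaoud (2022) proves a minimax lower bound with the corresponding signal-to-noise ratio. A line of work going back to Meshalkin and Serdobolskii (1978) finds, under regularity conditions, that estimating a structured covariance common to both classes leaves the limit unchanged. Raudys and Saudargienė (2001) study tree dependence from this point of view. Bickel and Levina (2004) and Cai and Zhang (2019) obtain worst-case results under restrictions on the spectrum of $\Sigma$ and on the signal. We know of no earlier exact minimax result for either problem under (1).

In this paper we show that, in the worst case, knowing the DAG can be worth strictly less than knowing the covariance, and we compute the loss. We assume throughout that in-degrees are $o(n)$. For single-gene detection, under two further growth conditions, the loss is determined by the out-degrees (Theorem 1). For classification with equal group sizes and non-vanishing separation, it is determined by the largest number of descendants (Theorem 2). The classical limit can then be unattainable even on a chain, where no gene has more than two neighbours. Neither theorem restricts $D_{\rm DAG}$ or the condition number of $\Sigma$, and neither needs a further bound on the number of edges.

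## 2 Methods and main results

The graph and all parameters may change with $n$. Let $d=\max_j|S_j|$. Let $D_h$ be the number of children of gene $h$, and let $D_{(1)}\ge\dots\ge D_{(p)}$ be these numbers in decreasing order. Let $L$ be the largest number of descendants of a gene, not counting the gene itself. We write $e_j$ for the $j$-th coordinate vector and $\|\cdot\|$ for the Euclidean or operator norm.

**Assumption 1.** The data are Gaussian with a common covariance of the form (1), and $d=o(n)$.

We allow zero weights on edges. Excluding them, as Jin and Wang do, changes no worst-case quantity below, because error probabilities are continuous in the parameters for fixed $n$.

### 2.1 A corrected estimator of the precision matrix

Let $\hat\delta=\bar x^{(1)}-\bar x^{(2)}$. Orthonormal contrasts within the groups give independent vectors $z_1,\dots,z_{n-2}\sim\mathcal N(0,\Sigma)$, which are independent of both sample means. For $d+2<\nu\le n-2$, put $W=\sum_{i\le\nu}z_iz_i^\top$. Let $B_j$ be the matrix $(W_{S_j,S_j})^{-1}$ padded with zeros to size $p\times p$, with $B_j=0$ if $S_j$ is empty. Define
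$$\hat q_j=B_jWe_j,\qquad \hat r_j=\frac{(e_j-\hat q_j)^\top W(e_j-\hat q_j)}{\nu-|S_j|-2},$$
$$\widehat\Omega_c=\sum_j\hat r_j^{-1}(e_j-\hat q_j)(e_j-\hat q_j)^\top+(c-1)\sum_jB_j.\tag{2}$$

For $\nu=n-2$, the matrix $\widehat\Omega_1$ is the estimator of Jin and Wang. The matrix $\widehat\Omega_0$ is unbiased. Reweighting padded inverse blocks to remove bias is known for decomposable models (Wiesel, Eldar and Hero, 2010). We will use instead
$$c(\ell)=\ell^{-1/2}\quad(\ell>0),\qquad c(0)=1,$$
where $\ell$ is read from the graph.

Both theorems are expressed through one function:
$$V(\rho,\kappa,\ell)=\max_{0\le b\le 1/(1+\sqrt\ell)}\{2b\rho-b^2(\rho+\kappa)\}
=\begin{cases}\dfrac{\rho^2}{\rho+\kappa},&\rho\sqrt\ell\le\kappa,\\[2ex]
\dfrac{(1+2\sqrt\ell)\rho-\kappa}{(1+\sqrt\ell)^2},&\rho\sqrt\ell>\kappa.\end{cases}\tag{3}$$
It is increasing in $\rho$. We also use the increasing function
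$$\Psi(\gamma)=\frac1{V(1,0,\gamma)}=\frac{(1+\sqrt\gamma)^2}{1+2\sqrt\gamma}.$$

### 2.2 Detecting a single gene

We test $H_0:\delta=0$. The alternative $\mathcal A(\lambda)$ consists of the parameters in model (1) for which $\delta$ has exactly one non-zero entry and $N\Delta^2\ge\lambda$. Fix a level $\alpha\in(0,1)$.

Let $\nu_0=\lceil\sqrt n\rceil$, and compute (2) with $\nu=n-2-\nu_0$. Give each gene $h$ two contrasts,
$$\beta_h=\widehat\Omega_{c(D_h/n)}\,e_h,\qquad \beta_h'=B_{j(h)}e_h,$$
where $j(h)$ maximizes $(B_j)_{hh}$. Studentize each contrast with the unused residual vectors:
$$\mathcal T(\beta)=\frac{\sqrt N\,\beta^\top\hat\delta}{\{\nu_0^{-1}\sum_{i>\nu}(\beta^\top z_i)^2\}^{1/2}},\qquad \mathcal T(0)=0 .$$
Rank the genes by decreasing out-degree. Let $x_k$ be the two-sided critical value of Student's $t_{\nu_0}$ distribution at level $\alpha_k=\alpha/\{4k\log^2(ek)\}$. The test rejects if, for some $k$, a contrast $\beta$ of the gene of rank $k$ has $|\mathcal T(\beta)|>x_k$.

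**Theorem 1.** *Put*
$$\lambda^*=\max_{1\le k\le p}2\,\Psi(D_{(k)}/n)\log k .$$
*Suppose that Assumption 1 holds, $\log^2p=o(n)$, and $\lambda^*/\Psi(D_{(1)}/n)\to\infty$. Fix $\eta\in(0,1)$.*

*(a) The test above has level $\alpha$ in finite samples. Its minimum power over $\mathcal A((1+\eta)\lambda^*)$ tends to one.*

*(b) Every test of level $\alpha$ in model (1) has minimum power at most $\alpha+o(1)$ over $\mathcal A((1-\eta)\lambda^*)$.*

The last condition rules out the case in which a bounded number of hubs determine the threshold. It holds whenever $p\to\infty$ and $D_{(1)}=o(n\log^2p)$.

**Remark 1.** Both contrasts of gene $h$ are supported on $h$ and its Markov blanket, which consists of its parents, its children and their other parents. Part (a) therefore extends to any $\delta$ that vanishes on the blanket of some gene $h$ with $N\delta_h^2(\Sigma^{-1})_{hh}\ge(1+\eta)\lambda^*$. The level guarantee holds for every positive definite $\Sigma$, even if the graph is wrong.

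### 2.3 Classification

Let $n_1=n_2$. A new observation $x$ comes from either population with probability $1/2$. The error of a rule is its probability of misclassifying $x$, averaged over the training data. Let $\mathcal R^*(\rho)$ be the minimax error over all parameters in model (1) with $\Delta^2\ge\rho$. The infimum is over all rules, linear or not.

Take $\nu=n-2$ and $T_j=n\hat\delta^\top B_j\hat\delta$. Define
$$\hat\beta=\begin{cases}\widehat\Omega_{c(L/n)}\,\hat\delta,&\sum_jT_j^2\le p\sqrt n,\\[0.5ex] \sum_jT_jB_j\hat\delta,&\text{otherwise.}\end{cases}\tag{4}$$
Assign $x$ to the first population if $\hat\beta^\top\{x-(\bar x^{(1)}+\bar x^{(2)})/2\}>0$. The second line of (4) is a safeguard for cases in which the parent sets alone separate the populations almost perfectly.

**Theorem 2.** *Suppose that Assumption 1 holds, $n_1=n_2$, and $\liminf\rho>0$. Then, with no restriction on $p$,*
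$$\mathcal R^*(\rho)=\Phi\Big(-\tfrac12\sqrt{V(\rho,\,4p/n,\,L/n)}\Big)+o(1).$$
*Rule (4), which does not depend on $\rho$, has worst-case error $\mathcal R^*(\rho)+o(1)$.*

The first line of (3) is the known-covariance value. It applies up to the critical separation
$$\rho_{\rm c}=4p/\sqrt{nL}.$$
Beyond $\rho_{\rm c}$, the convex curve $\rho^2/(\rho+\kappa)$ is replaced by its tangent at $\rho_{\rm c}$, which lies strictly below it.

**Remark 2.** The proof gives $D_{\rm DAG}$ an exact role. Estimating the weights adds $D_{\rm DAG}/n$ to the variance of the discriminant (Lemma 3), and $D_{\rm DAG}\le L\Delta^2$ (Lemma 2). A large $D_{\rm DAG}$ also means that the parent sets carry signal. The term $\sum_jB_j$ in (2) collects that signal, and $c(\ell)$ balances the two effects.

## 3 Examples

This section evaluates the asymptotic formulas. It contains no simulations.

### 3.1 Pathways with hubs

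Suppose $\lfloor n/\log n\rfloor$ regulators all point to the same $n$ targets. Since $\Psi(1)=4/3$, Theorem 1 gives $\lambda^*\sim\frac83\log p$. The threshold is a third larger than with known covariance.

The loss can be unbounded. Take $\lfloor n^{1/4}\rfloor$ disjoint stars, each with $\lfloor n^{5/4}\rfloor$ children. Then $d=1$ and there are $o(n\sqrt p)$ edges, so all the graph conditions of Jin and Wang hold. Here $\lambda^*\sim\frac14n^{1/8}\log n$, whereas $2\log p\sim3\log n$.

### 3.2 A chain

On the chain $1\to2\to\dots\to p$ we have $\lambda^*\sim2\log p$, so Theorem 1 shows no loss. However, $L=p-1$, so classification is as hard as on a star. For $p=4n$ and $\rho=30$, the limiting minimax error is about $2.7\%$, twice the known-covariance error.

If $p/n\to\infty$ and $\rho=x\sqrt{4p/n}$ for a fixed $x>0$, then
$$V\to\begin{cases}x^2,&x\le2,\\4x-4,&x>2.\end{cases}$$
In this regime the known-covariance error is uniformly attainable exactly when it is at least $\Phi(-1)\approx16\%$.

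### 3.3 The uncorrected rule on a star

Write $\kappa=4p/n$. Since $L/n\le\kappa$, we may take $b=1/(1+\sqrt\kappa)$ in (3), which gives $V\ge\rho/(1+\sqrt\kappa)-1$. Thus rule (4) has vanishing worst-case error whenever $\rho\gg1+\sqrt{p/n}$. The direct plug-in rule can need much more.

**Proposition 1.** *Let $\mathcal G$ have edges $1\to j$ for $j=2,\dots,p$. Suppose $n_1=n_2$, $p/n\to\infty$, $\rho\ge1$ and $\rho=o(p/n)$. There are parameters with $\Delta^2=\rho$ at which the rule with $\hat\beta=\widehat\Omega_1\hat\delta$ has error tending to $1/2$.*

## 4 Discussion

The accuracy that Jin and Wang establish for their dense test does not carry over uniformly to the two extensions they propose. Part of the loss comes from the estimator and is removed by the correction (2). The rest, given by $\Psi$ and $V$, is incurred by every procedure.

The results are worst-case statements over the weights. On a chain, the least favourable model has nearly collinear neighbours, so a bound on the condition number could change the answer. On a star this device is not needed, and for bounded $\rho$ the least favourable covariances are well conditioned.

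We have not treated several shifted genes that share a Markov blanket, or classification with unequal group sizes. Theorem 2 has an additive remainder, so it does not give the rate at which a vanishing error tends to zero.

## 5 Proof of Theorems

It suffices to prove each uniform claim along an arbitrary sequence of parameters, and we may pass to subsequences. The letter $C$ denotes an absolute constant, and $n$ is taken large. We first cite two facts.

**Lemma 1.** *Let $X$ be a $\nu\times k$ standard Gaussian matrix with $\nu>k+3$, and let $G=X^\top X$.*

*(a) (von Rosen, 1988)*
$$\mathbb EG^{-1}=\frac{I}{\nu-k-1},\qquad \mathbb EG^{-2}=\frac{(\nu-1)I}{(\nu-k)(\nu-k-1)(\nu-k-3)} .$$

*(b) (Davidson and Szarek, 2001) With probability at least $1-2e^{-x^2/2}$, all singular values of $X$ lie within $\sqrt k+x$ of $\sqrt\nu$.*

### 5.1 The estimator in whitened coordinates

Let $\Lambda=(I-Q^\top)^{-1}R^{1/2}$ and $\theta=\Lambda^{-1}\delta$, so that $\Sigma=\Lambda\Lambda^\top$ and $\|\theta\|=\Delta$. A contrast $\beta$ has whitened form $w=\Lambda^\top\beta$, with $\beta^\top\delta=\theta^\top w$ and $\beta^\top\Sigma\beta=\|w\|^2$.

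Let $P_j$ be the orthogonal projection onto the span of the rows of $\Lambda$ indexed by $S_j$. Put
$$K_j=\Lambda^\top B_j\Lambda,\qquad t_j=\|P_j\theta\|^2,\qquad F=\sum_jt_j^2,\qquad H=\frac1n\sum_jP_j,\qquad m=\theta^\top H\theta .$$
Let $X$ be the $\nu\times p$ standard Gaussian matrix with rows $(\Lambda^{-1}z_i)^\top$. Let $\mathcal F_j$ be generated by its first $j$ columns $X_1,\dots,X_j$. For both of our choices of $\nu$,
$$\omega:=(d+1)/n+1-\nu/n\to0 .$$

**Lemma 2.**

*(a) We have $t_j=\delta_{S_j}^\top(\Sigma_{S_j,S_j})^{-1}\delta_{S_j}$, so that $m=D_{\rm DAG}/n$. Also $\|\sum_jP_j\|\le L$.*

*(b) We have $\Lambda^\top\widehat\Omega_c\Lambda=I+c\sum_jK_j+\sum_jM_j$, where*
$$M_j=\tau_j(e_j-\xi_j)(e_j-\xi_j)^\top-e_je_j^\top-K_j .$$
*Here $K_j$ is $\mathcal F_{j-1}$-measurable and $(\tau_j,\xi_j)$ is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, the variables $\xi_j$ and $\tau_j$ are independent, $\xi_j\sim\mathcal N(0,K_j)$, and $\tau_j$ has mean one and variance at most $C/n$.*

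*(c) We have $K_j=P_jK_jP_j$. For every fixed vector $x$,*
$$\mathbb E\|(nK_j-P_j)x\|^2\le C\omega\|P_jx\|^2,\qquad \mathbb E(\operatorname{tr}K_j)^2\le C\omega^2 .\tag{5}$$
*If $\log p=o(n)$, then $\max_j\|nK_j-P_j\|=o_p(1)$.*

*Proof.* Let $\Lambda_{S_j}$ consist of the rows of $\Lambda$ indexed by $S_j$. Then $P_j=\Lambda_{S_j}^\top(\Sigma_{S_j,S_j})^{-1}\Lambda_{S_j}$, which gives the formula for $t_j$. These rows are supported on the ancestors of $j$. Hence $P_j\preceq\sum_h e_he_h^\top$, where $h$ runs over those ancestors. Summing over $j$ proves (a).

Write $P_j=U_jU_j^\top$, where $U_j$ has orthonormal columns. The matrix $XU_j$ is standard Gaussian and $\mathcal F_{j-1}$-measurable. Since $W=\Lambda X^\top X\Lambda^\top$,
$$K_j=U_jG_j^{-1}U_j^\top,\qquad G_j=(XU_j)^\top XU_j .$$
Lemma 1(a) gives $\mathbb E(nG_j^{-1}-I)^2\preceq C\omega I$. Together with $(\operatorname{tr}G_j^{-1})^2\le|S_j|\operatorname{tr}G_j^{-2}$, this proves (5). The last claim in (c) follows from Lemma 1(b) and a union bound.

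For (b), let $q_j$ be the $j$-th column of $Q$. Then
$$\Lambda^\top(e_j-q_j)=\sqrt{r_j}\,e_j,\qquad \Lambda^\top(\hat q_j-q_j)=\sqrt{r_j}\,\xi_j,\qquad \xi_j:=K_jX^\top X_j .$$
This gives the representation, with $\tau_j=r_j/\hat r_j$. Given $\mathcal F_{j-1}$, normal regression theory shows that $\xi_j\sim\mathcal N(0,K_j)$ is independent of $\tau_j\sim(\nu-|S_j|-2)/\chi^2_{\nu-|S_j|}$. This is the independence used in Lemma 1.3 of Jin and Wang. The variable $\tau_j$ has mean one and variance $2/(\nu-|S_j|-4)$. ∎

The next lemma gives the signal and the noise of the corrected contrast. It is used in both upper bounds.

**Lemma 3.** *Let $\theta\ne0$ and $v=\theta+\sqrt{\kappa/p}\,g$, where $g\sim\mathcal N(0,I_p)$ is independent of $X$, $\kappa\ge0$, and $\kappa/p=O(\Delta^2/n)$. Suppose that $P_jv=0$ almost surely for $j$ outside a fixed set $J$, and that $\|\sum_{j\in J}P_j\|\le n\ell$. Put*
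$$c=c(\ell),\qquad w=\Lambda^\top\widehat\Omega_c\Lambda v,\qquad s^2=\|\theta+cH\theta\|^2+\kappa+m .$$
*Then*
$$\|w\|^2=\{1+o_p(1)\}s^2,\tag{6}$$
$$\theta^\top w=\{1+o_p(1)\}(\Delta^2+cm)+O_p\big(\sqrt F/n+s\sqrt{\kappa/p}\big),\tag{7}$$
$$(\Delta^2+cm)^2/s^2\ge V(\Delta^2,\kappa,\ell).\tag{8}$$

*Proof.* Note that $s^2\ge\Delta^2+\kappa+m$ and $c^2\ell\le1$.

*Step 1: the terms $K_j$.* Suppose $u_j$ lies in the range of $P_j$ for each $j\in J$. Then $x^\top\sum_Ju_j=\sum_J(P_jx)^\top u_j$ for every $x$. The Cauchy–Schwarz inequality gives
$$\Big\|\sum_{j\in J}u_j\Big\|^2\le n\ell\sum_{j\in J}\|u_j\|^2 .\tag{9}$$
In particular, $\|H\theta\|^2\le\ell m$. Now take $u_j=nK_jv-P_j\theta$. By (5),
$$\mathbb E\|u_j\|^2\le C\omega t_j+C|S_j|\kappa/p\le C\omega(t_j+n\kappa/p).\tag{10}$$
By (9) and (10),
$$\mathbb E\Big\|c\sum_jK_jv-cH\theta\Big\|^2\le Cc^2\ell\,\omega(m+\kappa)=o(s^2).$$

*Step 2: the terms $M_j$.* Expanding gives $M_jv=-(\xi_j^\top v)e_j+f_j$, where
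$$f_j=(\tau_j-1)(v_j-\xi_j^\top v)e_j-\tau_jv_j\xi_j+(\tau_j\xi_j\xi_j^\top-K_j)v .$$
Given $g$, the $f_j$ are martingale differences. By Lemma 2(b) and the Gaussian fourth-moment formula,
$$\mathbb E(\|f_j\|^2\mid\mathcal F_{j-1},g)\le C(n^{-1}+\operatorname{tr}K_j)(v_j^2+v^\top K_jv).$$
Using (5) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big\|\sum_jf_j\Big\|^2\le C\omega\,\mathbb E(\|v\|^2+v^\top Hv)\le C\omega(\Delta^2+\kappa+m+\omega\kappa)=o(s^2).$$

*Step 3: the leading noise.* First, $\sum_j\mathbb E\{\xi_j^\top(v-\theta)\}^2=(\kappa/p)\sum_j\mathbb E\operatorname{tr}K_j\le C\omega\kappa$.

If $t_j=0$, then $\xi_j^\top\theta=0$, and we set $\zeta_j=0$. Otherwise write $\xi_j^\top\theta=(\theta^\top K_j\theta)^{1/2}\zeta_j$. These $\zeta_j$ are standard normal given $(\mathcal F_{j-1},g)$, so they are independent of each other and of $g$. By (5),
$$\mathbb E\big(\xi_j^\top\theta-\sqrt{t_j/n}\,\zeta_j\big)^2\le\frac{\mathbb E(\theta^\top K_j\theta-t_j/n)^2}{t_j/n}\le C\omega\,t_j/n .$$
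Combining the three steps,
$$\|w-(\theta+cH\theta+\chi)\|=o_p(s),\qquad \chi_j=\sqrt{\kappa/p}\,g_j-\sqrt{t_j/n}\,\zeta_j .$$
The $\chi_j$ are independent centred normal variables. Their variances sum to $\kappa+m$ and are uniformly $O(\Delta^2/n)$. Hence $\|\theta+cH\theta+\chi\|^2$ has mean $s^2$ and variance $O(s^4/n)$. This proves (6).

*Step 4: the signal.* Let $A=\Lambda^\top\widehat\Omega_c\Lambda$. Then
$$\theta^\top w=\theta^\top A\theta+\sqrt{\kappa/p}\,g^\top A\theta .$$
By (6) with $\kappa=0$, we have $\|A\theta\|=O_p(s)$. The second term is therefore $O_p(s\sqrt{\kappa/p})$.

By (5), $\mathbb E|\sum_j\theta^\top K_j\theta-m|\le C\sqrt\omega\,m$. The variables
$$\theta^\top M_j\theta=(\tau_j-1)\theta_j^2-2\tau_j\theta_j\xi_j^\top\theta+\tau_j(\xi_j^\top\theta)^2-\theta^\top K_j\theta$$
are martingale differences, with second moments at most $C(\theta_j^4/n+\theta_j^2t_j/n+t_j^2/n^2)$. Since $t_j\le\Delta^2$, their sum is $O_p(\Delta^2/\sqrt n+\sqrt F/n)$. This proves (7).

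*Step 5: the ratio.* If $\ell=0$, then $m=0$ and (8) is an equality. Otherwise Step 1 gives $s^2\le\Delta^2+\kappa+2(1+c)m$. For every $b\ge0$,
$$\frac{(\Delta^2+cm)^2}{s^2}\ge2b(\Delta^2+cm)-b^2s^2\ge2b\Delta^2-b^2(\Delta^2+\kappa)+2bm\{c-b(1+c)\}.$$
The last term is non-negative for $b\le c/(1+c)=1/(1+\sqrt\ell)$. Maximizing over such $b$ proves (8). ∎

### 5.2 Proof of Theorem 1

*Proof of (a).* Given $W$, each non-zero contrast has $\mathcal T(\beta)\sim t_{\nu_0}$ under $H_0$. Since $\sum_k1/\{k\log^2(ek)\}\le2$, the level is at most $\sum_k2\alpha_k\le\alpha$.

For any fixed $\eta'\in(0,1)$, the normal and chi-squared tail bounds give
$$\mathbb P(|t_{\nu_0}|>x)\le e^{-(1-\eta')^2x^2/2}+e^{-\nu_0\eta'^2}.$$
As $\log p=o(\nu_0)$, it follows that $x_k^2\le\{2+o(1)\}\log(2/\alpha_k)$ uniformly in $k\le p$. Moreover, $\log(2/\alpha_k)\le(1+\eta')\log k+O(1)$ and $\Psi(D_{(1)}/n)=o(\lambda^*)$. Therefore
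$$\max_k\Psi(D_{(k)}/n)\,x_k^2\le\{1+o(1)\}\lambda^* .\tag{11}$$

Let $h$ be the shifted gene and put $\ell=D_h/n$. A contrast with whitened form $w$ has squared noncentrality $N\Delta^2\mathcal E(w)$, where
$$\mathcal E(w)=\frac{(\theta^\top w)^2}{\|\theta\|^2\|w\|^2}.$$
We claim that one of the two contrasts of $h$ has $\mathcal E(w)\ge\{1-o_p(1)\}/\Psi(\ell)$. By homogeneity, we may take $\|\theta\|=1$ in proving this.

Suppose first that $\max_jt_j\le2/\Psi(\ell)$. By Lemma 2(a), $P_j\theta=0$ unless $j$ is a child of $h$. So Lemma 3 applies to $\beta_h$, with $\kappa=0$ and $J$ the set of children of $h$. Since $1/\Psi(\ell)\le2c$, where $c=c(\ell)$,
$$F/n^2\le4cm/n\le(1+cm)^2/n .$$
The claim follows from (6)–(8).

Suppose instead that $\max_jt_j>2/\Psi(\ell)$. The index $j(h)$ maximizes $\theta^\top K_j\theta$, and the whitened form of $\beta_h'$ is proportional to $K_{j(h)}\theta$. The last part of Lemma 2(c) gives $\mathcal E(K_{j(h)}\theta)=\{1+o_p(1)\}\max_jt_j$. This proves the claim.

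Because $\lambda^*/\Psi(\ell)\to\infty$ and $\nu_0\to\infty$, that contrast has
$$\mathcal T^2\ge\{1+\eta-o_p(1)\}\lambda^*/\Psi(\ell).$$
By (11), the test rejects with probability tending to one. ∎

*Proof of (b).* Let $k$ attain the maximum in $\lambda^*$, and put $D=D_{(k)}$ and $\gamma=D/n$. Then $2\log k\ge\lambda^*/\Psi(D_{(1)}/n)\to\infty$. We first assume $\liminf\gamma>0$.

*Step 1: separating hubs from children.* Fix $D$ children for each of the $k$ top-ranked genes. Select each of these $k$ genes independently with probability $\pi=1/\log k$. By Markov's inequality, a selected gene has more than $\sqrt\pi D$ of its fixed children selected with probability at most $\sqrt\pi$.

Hence there is a set $\mathcal H$ of at least $k/(2\log k)$ genes such that each $h\in\mathcal H$ has a set $\mathcal C_h$ of $\lceil(1-\sqrt\pi)D\rceil$ children outside $\mathcal H$. The sets $\mathcal C_h$ may overlap. Rename $|\mathcal H|$ as $k$, $|\mathcal C_h|$ as $D$, and $D/n$ as $\gamma$. We still have $2\Psi(\gamma)\log k\sim\lambda^*$.

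*Step 2: the priors.* Take $R=I$ and $n_1\mu_1+n_2\mu_2=0$. The data are then equivalent to $Y=\sqrt N\hat\delta$ together with an independent matrix $Z$ of $n-1$ independent $\mathcal N(0,\Sigma)$ rows.

Under both hypotheses, draw $q_{hj}\sim\mathcal N(0,v)$ independently for $h\in\mathcal H$ and $j\in\mathcal C_h$, where $v=(nD)^{-1/2}$. Set all other weights to zero. Under the alternative, draw $h$ uniformly from $\mathcal H$ and put
$$\sqrt N\delta=ae_h,\qquad a^2=(2-\eta)\frac{1+\sqrt\gamma}{1+2\sqrt\gamma}\log k .$$
Since $D\to\infty$ and $Dv=\sqrt\gamma$,
$$N\Delta^2=a^2\Big(1+\sum_jq_{hj}^2\Big)=\{1-\eta/2+o_p(1)\}\lambda^* .$$
So the prior gives $\mathcal A((1-\eta)\lambda^*)$ probability tending to one. It suffices to show that the total variation distance between the two mixtures tends to zero.

*Step 3: a more informative experiment.* Let $A_j=\{h:j\in\mathcal C_h\}$, so that $|A_j|\le d$. Put
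$$\tilde n=(\sqrt n+\sqrt d+2\sqrt{\log p})^2\sim n .$$
The columns of $Z$ indexed by $\mathcal H$ are standard Gaussian whatever the parameters. By Lemma 1(b), $\|Z_{A_j}\|^2\le\tilde n$ for all $j$ with probability tending to one.

Suppose we are given $\tilde q_{hj}=q_{hj}+\mathcal N(0,1/\tilde n)$, with independent errors. On the event above, we can generate the $j$-th column of $Z$ with its correct conditional law as
$$Z_{A_j}\tilde q_{A_j,j}+\mathcal N(0,\,I-Z_{A_j}Z_{A_j}^\top/\tilde n).$$
So, at a cost of $o(1)$, we may assume that we observe $(\tilde q,Y)$.

Observing $\tilde q$ is equivalent to observing the posterior means $\bar q_{hj}=\mathbb E(q_{hj}\mid\tilde q_{hj})$. These are independent $\mathcal N(0,u)$ variables, with $u=v^2/(v+1/\tilde n)$. The differences $q_{hj}-\bar q_{hj}$ are independent $\mathcal N(0,v-u)$ variables, independent of $\bar q$. Also
$$Du\sim\frac{\sqrt\gamma}{1+\sqrt\gamma},\qquad a^2(1+Du)\sim(2-\eta)\log k.\tag{12}$$

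*Step 4: removing the variance terms.* For $j\notin\mathcal H$, put $y_j=Y_j-\sum_{i\in A_j}\bar q_{ij}Y_i$. Given $(\bar q,Y_{\mathcal H})$, the $y_j$ are independent and normal. Under the null they have mean zero and variance $1+(v-u)\|Y_{A_j}\|^2$.

If gene $h$ is shifted, then $Y_h\sim\mathcal N(a,1)$. For $j\in\mathcal C_h$, the conditional mean of $y_j$ becomes $-a\bar q_{hj}$, and its conditional variance changes by $(v-u)(a^2-2aY_h)$. Nothing else changes.

Two normal laws with equal means and variances $s_1,s_2\ge1$ have Kullback–Leibler divergence at most $(s_1-s_2)^2/2$. Ignoring the change of variance therefore costs a divergence of at most
$$CDv^2(a^4+a^2)=C(a^4+a^2)/n\to0,$$
because $a^2\le2\log p$.

Once this change is ignored, the excess variance $(v-u)\|Y_{A_j}\|^2$ is the same function of the observations under all hypotheses. It can be produced by adding noise, so deleting it can only increase the total variation distance.

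We are left with the following laws. Under $\mathbb P_0$, the entries of $\bar q$, $Y_{\mathcal H}$ and $y$ are all independent, and those of $Y_{\mathcal H}$ and $y$ are standard normal. Under $\mathbb P_h$, the variable $Y_h$ is shifted by $a$, and $y_j$ is shifted by $-a\bar q_{hj}$ for $j\in\mathcal C_h$.

*Step 5: the likelihood ratio.* We use a conditional form of the truncation argument for sparse detection (see Ingster and Suslina, 2003). We have
$$\mathcal L_h=\frac{d\mathbb P_h}{d\mathbb P_0}=\exp\Big(aY_h-a\sum_{j\in\mathcal C_h}\bar q_{hj}y_j-\frac{s_h}2\Big),\qquad s_h=a^2\Big(1+\sum_{j\in\mathcal C_h}\bar q_{hj}^2\Big).$$
Under $\mathbb P_h$ and given $\bar q$, $\log\mathcal L_h\sim\mathcal N(s_h/2,s_h)$. By (12), $s_h=\{2-\eta+o_p(1)\}\log k$. Put $\mathcal L_h'=\mathcal L_h\mathbf 1\{\mathcal L_h\le k^{1-\eta/4}\}$. Then, uniformly in $h$,
$$\mathbb E_0(\mathcal L_h-\mathcal L_h')=\mathbb P_h(\mathcal L_h>k^{1-\eta/4})\to0.\tag{13}$$

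Under $\mathbb P_0$, the $\mathcal L_h'$ are independent given $y$, however the sets $\mathcal C_h$ overlap. Hence
$$\mathbb E_0\Big[\frac1k\sum_h\{\mathcal L_h'-\mathbb E_0(\mathcal L_h'\mid y)\}\Big]^2\le\frac1{k^2}\sum_h\mathbb E_0\mathcal L_h'^2\le k^{-\eta/4}.\tag{14}$$

Finally, $\mathbb E_0(\mathcal L_h\mid y)$ is the likelihood ratio for $y$ alone. Under $\mathbb P_h$, the entries of $y$ are independent centred normal variables, and $D$ of them have variance $1+a^2u$ in place of one. The Kullback–Leibler divergence is at most $Da^4u^2/2\le a^4/(2n)$. By Pinsker's inequality,
$$\mathbb E_0|\mathbb E_0(\mathcal L_h\mid y)-1|\le a^2/\sqrt n\to0.\tag{15}$$
Together, (13)–(15) give $\mathbb E_0|k^{-1}\sum_h\mathcal L_h-1|\to0$, as required.

If instead $\gamma\to0$, then $\lambda^*\sim2\log k$. Take $\Sigma=I$, any set $\mathcal H$ of $k$ genes, and $a^2=(2-\eta)\log k$. Step 5 applies with all $\mathcal C_h$ empty. ∎

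### 5.3 Proof of Theorem 2

Write $\kappa=4p/n$, $\ell=L/n$ and $V=V(\rho,\kappa,\ell)$.

*Upper bound.* Since $n_1=n_2$, the midpoint of the sample means is independent of $(\hat\delta,W)$. A rule whose direction depends on $(\hat\delta,W)$ and has whitened form $w$ therefore has error
$$\mathbb E\,\Phi\Big(-\frac{\theta^\top w}{2\|w\|\sqrt{1+1/n}}\Big).\tag{16}$$
By Lemma 2(a), Lemma 3 applies to $v=\Lambda^{-1}\hat\delta$ with $J=\{1,\dots,p\}$.

If $F\le pn^{3/4}$, then $\sqrt F/n=o(\sqrt\kappa)=o(s)$. By (6)–(8) and $\Delta^2\ge\rho$, the first direction in (4) then satisfies
$$\theta^\top w/\|w\|\ge\{1-o_p(1)\}\sqrt V-o_p(1).\tag{17}$$

The second direction has whitened form proportional to $w'=\sum_jT_j\,nK_jv$. We have
$$T_j-t_j=v^\top(nK_j-P_j)v+(\|P_jv\|^2-t_j).$$
From (5), (10) and the moments of the normal vector $P_jv$,
$$\mathbb E(T_j-t_j)^2+\mathbb E(n\theta^\top K_jv-t_j)^2\le C\omega(t_j^2+1),\qquad \mathbb E\|nK_jv\|^2\le C(t_j+1).$$
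By the Cauchy–Schwarz and Hölder inequalities,
$$\sum_jT_j^2=F+o_p(F+p),\qquad \theta^\top w'=F+o_p(F+p),$$
$$\mathbb E\|w'\|\le C\sum_j(t_j+1)^{3/2}\le Cp^{1/4}(F+p)^{3/4}.$$
So $\theta^\top w'/\|w'\|\to\infty$ in probability whenever $F\ge pn^{1/4}$.

There are now three cases. If $F<pn^{1/4}$, rule (4) uses the first direction with probability tending to one. If $F>pn^{3/4}$, it uses the second with probability tending to one. In between, (17) holds and the ratio for $w'$ diverges, so the choice does not matter. In every case (16) is at most $\Phi(-\sqrt V/2)+o(1)$.

*Lower bound.* We may assume that $V$ is bounded. If $p$ is bounded, then $V/\rho\to1$, and the error $\Phi(-\sqrt\rho/2)$ with known parameters gives the bound. So let $p\to\infty$.

Put $a=0$ if $\rho\sqrt\ell\le\kappa$, and $a^2=(\rho\sqrt\ell-\kappa)/(\ell+\sqrt\ell)$ otherwise. Let $\rho'=\rho-a^2>0$ and $\kappa'=\kappa+\ell a^2$. In the second case $\kappa'=\rho'\sqrt\ell$. In both cases, substitution in (3) gives
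$$V=a^2+\frac{\rho'^2}{\rho'+\kappa'} .\tag{18}$$
In particular, $a$ is bounded.

*Step 1: a prior on a star.* Let $h$ be a gene with $L$ descendants, and code the population by $s=\pm1$. With independent standard normal errors $\epsilon_j$, generate an observation by
$$y_h=sa/2+\epsilon_h,\qquad y_j=\theta_ju_j+\epsilon_j\quad(j\ne h),\tag{19}$$
where
$$u_j=\begin{cases}s/2-ay_h/(4+a^2),&j\text{ a descendant of }h,\\ s/2,&\text{otherwise.}\end{cases}$$
This is a Gaussian model on a star with some isolated genes. The two populations have the same covariance, and $\Delta^2=a^2+\sum_{j\ne h}\theta_j^2$. The weights are tied to the $\theta_j$ so as to hide part of the signal. When $a=0$, the construction below is the usual Gaussian prior for known covariance, as in Ndaoud (2022).

Put $\sigma_j^2=1/(n\mathbb Eu_j^2)$. For either value of $s$, this equals $(4+a^2)/n$ for descendants and $4/n$ for the other genes. Thus
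$$(1-1/p)\kappa'\le\sum_{j\ne h}\sigma_j^2\le\kappa' .$$
Fix $\eta>0$ and put $\tau=(1+\eta)\rho'/\kappa'$. Draw $\theta_j\sim\mathcal N(0,\tau\sigma_j^2)$ independently. Since $\max_j\sigma_j^2/\sum_j\sigma_j^2=O(1/p)$, Chebyshev's inequality shows that $\Delta^2\ge\rho$ with prior probability tending to one.

*Step 2: the Bayes error.* Let $u_{ij}$ be the value of $u_j$ in training observation $i$, and put $\Gamma_j=\sigma_j^2\sum_iu_{ij}^2$. For non-descendants, $\Gamma_j=1$. For all descendants, $\Gamma_j$ is the same random variable, with mean one and variance at most $2/n$.

Given the training data, the $\theta_j$ are independent $\mathcal N(\bar\theta_j,v_j)$ variables, where $v_j=\sigma_j^2/(\tau^{-1}+\Gamma_j)$. Jensen's inequality and (18) give
$$\mathbb E\sum_{j\ne h}\bar\theta_j^2=\sum_{j\ne h}(\tau\sigma_j^2-\mathbb Ev_j)\le\frac{\kappa'\tau^2}{1+\tau}\le(1+\eta)^2(V-a^2).\tag{20}$$
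The last inequality in (20) also gives
$$\sum_{j\ne h}v_j^2=O_p\Big(\max_j\sigma_j^2\cdot\frac{\kappa'\tau^2}{(1+\tau)^2}\Big)=O_p(1/n).$$

Consider the new observation. Given the training data, $s$ and $y_h$, its other coordinates are independent $\mathcal N(\bar\theta_ju_j,\,1+v_ju_j^2)$ variables. Replacing these variances by one costs a Kullback–Leibler divergence of at most $C\sum_jv_j^2=o_p(1)$.

After the replacement, the two predictive laws are exactly (19) with $\bar\theta$ in place of $\theta$. The Bayes error is therefore
$$\mathbb E\,\Phi\Big(-\tfrac12\Big(a^2+\sum_{j\ne h}\bar\theta_j^2\Big)^{1/2}\Big)+o(1)\ \ge\ \Phi\big(-\tfrac12(1+\eta)\sqrt V\big)+o(1).\tag{21}$$
Here we used (20) and the fact that $x\mapsto\Phi(-\sqrt x/2)$ is convex and decreasing.

*Step 3: embedding the star in $\mathcal G$.* For each descendant $j$, choose a parent $\pi(j)$ that is either $h$ or a descendant of $h$. For $\iota>0$, define recursively
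$$x_j=x_{\pi(j)}+\iota\,y_j,\qquad y_j=\theta_j\Big(\frac s2-\frac{a\,x_{\pi(j)}}{4+a^2}\Big)+\epsilon_j .$$
For $h$ and the non-descendants, keep (19) and put $x_j=y_j$.

Then $x$ follows model (1) on $\mathcal G$. The edge $\pi(j)\to j$ has weight $1-\iota a\theta_j/(4+a^2)$, and $r_j=\iota^2$ for each descendant $j$. The distance is still $\Delta^2=a^2+\sum_{j\ne h}\theta_j^2$.

The map from $y$ to $x$ is a linear bijection that does not involve $\theta$, so observing $x$ is equivalent to observing $y$. Fix $n$ and let $\iota\to0$. Then $x_{\pi(j)}\to y_h$, so the mean and covariance of $y$ converge to those of the non-degenerate normal law (19). The laws converge in total variation for every $\theta$. By dominated convergence, the Bayes errors converge too.

Hence $\mathcal R^*(\rho)$ is at least the Bayes error in (21), minus the prior probability that $\Delta^2<\rho$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

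### 5.4 Proof of Proposition 1

Let $\ell=(p-1)/n\to\infty$ and $a=\sqrt{\rho/\ell}\to0$. Take $\Sigma=I$ and $\theta=\delta=(a,\sqrt{\rho-a^2},0,\dots,0)^\top$. Put $v=\hat\delta$.

For $j\ge2$, the vector $\xi_j$ in Lemma 2 is a multiple of $e_1$, and we identify it with that scalar. Given $X_1$, the pairs $(\tau_j,\xi_j)$, $j\ge2$, are independent and identically distributed, with $\xi_j\sim\mathcal N(0,\|X_1\|^{-2})$. The direction $w=\widehat\Omega_1v$ has
$$w_1=v_1\Big(\tau_1+\sum_{j\ge2}\tau_j\xi_j^2\Big)-\sum_{j\ge2}\tau_j\xi_jv_j,\qquad w_2=\tau_2(v_2-\xi_2v_1)=O_p(\sqrt\rho).$$
The factor multiplying $v_1$ in $w_1$ is $\{1+o_p(1)\}\ell$. The last sum in $w_1$ has second moment $O\{(\rho+4p/n)/n\}=O(\ell/n)$.

Since $v_1\sim\mathcal N(a,4/n)$, we have $(a+n^{-1/2})/|v_1|=O_p(1)$. Hence $w_1=\{1+o_p(1)\}\ell v_1$, and
$$\frac{|\theta^\top w|}{\|w\|}\le a+\frac{\sqrt\rho\,|w_2|}{|w_1|}=a+O_p\Big(\frac{\rho}{\ell a}\Big)=O_p(a).$$
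By (16), the error tends to $1/2$. ∎
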